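\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Pos}{\mathit{Pos}}
\newcommand{\Neg}{\mathit{Neg}}

\title{No Algorithm Approximates the Fewest Constraints in a Presburger
Interpolant within a Constant Factor}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\spnewtheorem*{soundness}{Soundness}{\itshape}{}
\maketitle

\begin{abstract}
Software model checkers take their predicates from {\em Craig interpolants},
and therefore prefer interpolants with few distinct constraints. We show that
for {\em quantifier-free Presburger arithmetic} no terminating procedure,
however slow, comes within a constant factor of the least number. Inputs and
interpolants are arbitrary Boolean combinations of linear equalities,
inequalities and stride constraints, and the size of coefficients is not
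counted. For every procedure and every $k\ge 90$, some pair of formulas has an
interpolant with at most $k$ constraints, while the procedure returns one with
more than $k^{3/2}/19$. For sequence interpolants, with each constraint
counted once along the whole path, the gap is one versus any constant.
Finally, the existence of an interpolant with at most $k$ constraints is
decidable for $k=1$ and undecidable for every $k\ge2$.
\end{abstract}

\section{Introduction}\label{intro}

A {\em Craig interpolant} explains why two formulas $A$ and $B$ contradict
each other, using only the variables they share~\cite{craig}. Model checkers
use such explanations to refine abstractions~\cite{mcmillan,ruemmer}. In
predicate abstraction, the atomic constraints of an interpolant become new
predicates, and each predicate may double the abstract state space. The
number of distinct constraints is thus a basic measure of the quality of an
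interpolant.

For programs over the integers, the natural logic is {\em quantifier-free
Presburger arithmetic} with stride predicates (QFP). Brillout, Kroening and
Wahl~\cite{bkw} proposed to extract QFP interpolants from runs of the Omega
test. Their {\em strongest convex projection} is designed to keep a partial
interpolant down to a single inequality, whereas their rule for splinters adds
a disjunct for every case. This raises the question of how many constraints an
interpolation procedure has to use, compared with the best interpolant for its
input.

One might expect this to be a matter of running time. QFP is decidable,
interpolants always exist, and every candidate can be checked. For linear
arithmetic over the reals, with real coefficients allowed, the optimum is
indeed computable: the existence of an interpolant with $k$ constraints is a
first-order statement about the real field. Over the integers, we show that no
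amount of running time suffices.

\paragraph{Contribution}
Let $\mu(A,B)$ be the least number of distinct constraints in a QFP
interpolant for $(A,B)$. Our main result (theorem~\ref{thm:gap}) is that for
all integers $c\ge1$ and $k\ge90c^2$, no algorithm distinguishes
$\mu(A,B)\le k$ from $\mu(A,B)>ck$. In particular, no interpolation procedure
guarantees $o(\mu^{3/2})$ constraints.

Two further results complete the picture. For the sequence interpolants of a
loop-free path, no algorithm distinguishes paths that need one predicate in
total from paths that need more than $K$, for any fixed $K$
(theorem~\ref{thm:seq}). Moreover, we locate the exact border of decidability:
$\mu(A,B)\le k$ is decidable for $k=1$ and undecidable for every $k\ge2$
(theorems~\ref{thm:one} and~\ref{thm:two}).

Our reductions start from Hilbert's tenth problem. A zero of a polynomial
yields a few inequalities that interpolate. The difficulty is to recover an
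{\em integer} zero from an interpolant that has many more constraints,
arbitrary strides and an arbitrary Boolean structure. We show that, without
such a zero, every constraint can be bypassed by simple moves. A parity
construction then chains many such moves inside a single interpolation
problem. The hard inputs contain disjunctions, and the results concern the
number of constraints, not their bit length.

\paragraph{Related work}
Interpolation procedures for QFP that followed~\cite{bkw} include
\cite{bkrw,klr,gls}; see~\cite{ruemmer} for a survey. There are known families
of inputs on which interpolants with strides become large, which motivated the
use of rounding functions in~\cite{gls}. Our inputs are of a different kind:
they have interpolants with few constraints, which the given procedure misses.
Heuristics that reduce the number of constraints have been developed for
rational arithmetic~\cite{beautiful,scholl,althaus}. For finite point sets,
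where the optimum is computable, separation by two half-spaces is
NP-hard~\cite{megiddo}, and Khot and Saket~\cite{ks} prove hardness of learning
with a gap between two and any constant number of half-spaces.

The existence of {\em inductive invariants} of unrestricted size is undecidable
for quantifier-free linear integer arithmetic~\cite{shoham} and for convex
polyhedra~\cite{monniaux19,monniaux26}. These results rest on loops that
simulate counter machines. The decidability argument over the reals mentioned
above appears, for invariants, in~\cite{monniaux19}. In integer programming,
the least number of inequalities in a conjunctive description of a set of
lattice points is its {\em relaxation complexity}~\cite{kw,as}. Nesting a
rational polytope between two given ones is tied, by universality
theorems~\cite{dhm}, to Hilbert's tenth problem over $\Q$, whose undecidability
has recently been announced~\cite{h10q}. That connection concerns exact
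optimization and convex separators, and we do not use it.

We borrow from moment methods the idea of representing a point by the linear
form that evaluates polynomials at it~\cite{lasserre}. The choice of a degree
at which a rank stops growing is modeled on flat extensions~\cite{cf}.

\paragraph{Outline}
Section~\ref{prelim} fixes terminology and the form of our reductions.
Section~\ref{few} treats the exact problem. Section~\ref{many} shows how to
bypass any bounded set of constraints, and section~\ref{together} derives the
two gap theorems.

\section{Preliminaries}\label{prelim}

\subsection{Quantifier-free Presburger Arithmetic}

Variables range over $\Z$. A {\em term} $t$ is an integer linear form $\ell$,
its {\em linear part}, plus an integer constant. A {\em constraint} is an
equality $t=0$, an inequality $t\le0$, or a {\em stride} $d\mid t$ with a
constant {\em periodicity} $d\ge2$. We refer to equalities and inequalities
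together as {\em comparisons}. A QFP formula is a Boolean combination of
constraints. The quantifiers over finite sets admitted in~\cite{bkw} are
treated as abbreviations and expanded before constraints are counted. There
are no division or rounding terms.

Presburger arithmetic is decidable. Every set it defines can effectively be
described by a QFP formula~\cite{presburger}, and also as a finite union of
{\em linear sets} $b+\N q_1+\dots+\N q_r$, with {\em base} $b$ and {\em periods}
$q_i$~\cite{gs}. The set $\N$ includes $0$.

\subsection{Craig Interpolants}

Let $A\wedge B$ be unsatisfiable. An {\em interpolant} for $(A,B)$ is a QFP
formula $I$ over the common variables such that $A\models I$ and
$I\wedge B\models\bot$. We identify $A$ and $B$ with the projections of their
solution sets to the common variables. Then $I$ is an interpolant exactly if it
{\em separates} the two sets, i.e., is true on $A$ and false on $B$.

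\begin{definition}
We write $\mu(A,B)$ for the least number of distinct constraints in an
interpolant for $(A,B)$.
\end{definition}

For instance, $x\ge1\wedge y\ge1$ and $x\le0\vee y\le0$ have $\mu=2$. An
{\em interpolation procedure} is an algorithm that returns an interpolant for
every inconsistent pair.

\subsection{Polynomials as Integer Vectors}

By the theorem of Davis, Putnam, Robinson and Matiyasevich~\cite{mat}, it is
undecidable whether an integer polynomial has an integer zero, even for a
suitable fixed number of variables and a fixed degree bound $\delta\ge1$.
Replace each variable by a difference of two. We obtain a class of polynomials
$P\in\Z[X_1,\dots,X_n]$, with $n$ fixed and degree at most $\delta$, each of
which either has a zero in $\N^n$ or has no zero in $\Z^n$. We call $P$
{\em solvable} or {\em unsolvable} accordingly. No algorithm tells the two
cases apart.

Let $R_e$ be the additive group of polynomials in $\Z[X_1,\dots,X_n]$ of degree
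at most $e$. We view $u\in R_e$ as the vector of its coefficients, one QFP
variable per monomial. Multiplication by a fixed polynomial is then a linear
map, and for fixed $\xi\in\Z^n$ the value $u(\xi)$ is a term. Once a degree
$D$ has been chosen, we put
\begin{align*}
\Pos&=\{u\in R_D:\text{all coefficients are}\ge0,\text{ and }u(0)\ge1\},\\
\Neg&=\{u\in R_D:\text{all coefficients are}\le0\}.
\end{align*}
For $\xi\in\N^n$, we have $u(\xi)\ge1$ on $\Pos$ and $u(\xi)\le0$ on $\Neg$.

\begin{definition}\label{def:sound}
Let $k\le K$. A computable map from polynomials $P$ to pairs $(A,B)$ of
Presburger definable sets is {\em $(k,K)$-sound} if:
\begin{description}
\item[\textit{(1)}] for solvable $P$, some formula with at most $k$ constraints
separates $A$ and $B$;
\item[\textit{(2)}] for unsolvable $P$, no formula with at most $K$ constraints
does.
\end{description}
\end{definition}

\begin{lemma}\label{lem:red}
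If a $(k,K)$-sound map exists, then no algorithm accepts all inconsistent pairs
with $\mu\le k$ and rejects all those with $\mu>K$.
\end{lemma}

\begin{proof}
Given $P$, describe $A$ and $B$ by QFP formulas in which all variables occur.
If the formulas are consistent, which is decidable, then $P$ is unsolvable by
condition 1. Otherwise the supposed algorithm would decide whether $P$ is
solvable. \qed
\end{proof}

\subsection{Manipulating Strides}

The {\em character} of a stride $d\mid t$ is its linear part modulo $d$,
written $\chi$. Its {\em order} on a subgroup $G$ of integer vectors is
$|\chi(G)|$. Since $\chi(G)$ is cyclic, this is also the least $o\ge1$ such
that $o\chi$ vanishes on $G$. Let $L$ be a multiple of $d$, and choose $z$
uniformly from $G/LG$. Then, for every fixed $x$, the stride holds at $x+z$
with probability at most $1/o$. Strides of large order are therefore easy to
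falsify. Those of small order can be made constant by scaling.

\begin{lemma}\label{lem:scale}
Let $T\ge2$, and let at most $m$ pairs of a stride and a subgroup be given.
There is a $\sigma\in\{(T!)^j:0\le j\le m\}$ such that, after substituting
$\sigma x$ for the vector $x$ of variables, each stride has order $1$ or order
greater than $T$ on its subgroup.
\end{lemma}

\begin{proof}
The substitution turns order $o$ into $o/\gcd(o,\sigma)$. If this number is at
most $T$ for $\sigma=(T!)^j$, then $o$ divides all higher powers of $T!$. Hence
each pair rules out at most one of the $m+1$ exponents. \qed
\end{proof}

\section{One and Two Constraints}\label{few}

This section determines for which $k$ the question $\mu(A,B)\le k$ is
decidable. It also introduces, in its simplest form, the encoding used in the
rest of the paper.

\subsection{Deciding the Case of One Constraint}

\begin{theorem}\label{thm:one}
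It is decidable whether an inconsistent pair has $\mu(A,B)\le1$.
\end{theorem}

\begin{proof}
If $A$ or $B$ is empty, then $\mu=0$. Otherwise, trying both orders of the
pair, we look for a constraint that is true on $A$ and false on $B$. Write both
sets as finite unions of linear sets, with bases $a$ and periods $p$ for $A$,
and bases $b$ and periods $q$ for $B$. The unknowns are the coefficients of a
term $t$, with linear part $\ell$, and a periodicity $d$. We use the
decidability of the existential theory of $\langle\Z,0,1,+,\le,\mid\,\rangle$,
where $\mid$ is binary divisibility~\cite{lipshitz}.

The inequality $t\le0$ separates exactly if $t(a)\le0$, $\ell(p)\le0$,
$t(b)\ge1$ and $\ell(q)\ge0$ throughout. The stride $d\mid t$ separates exactly
if $d$ divides all $t(a)$ and $\ell(p)$ and, for each linear set of $B$, some
$g\ge1$ divides $d$ and all its $\ell(q)$ but not its $t(b)$. Both conditions
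are expressible in the above theory.

For the equality $t=0$, we require $t(a)=\ell(p)=0$ and guess the signs of all
$\ell(q)$. If both nonzero signs occur in a linear set of $B$, then the values
$\ell(q)$ generate the same monoid as group. We then require some $g\ge1$ that
divides them all but not $t(b)$. Call the other linear sets of $B$
{\em one-sided}. Let $W$ be the span of the periods of sign zero, and let $Z$
be the affine hull of $A+W$. As $t$ vanishes on $Z$, we finally require
$B\cap Z=\emptyset$, which depends only on the guess. These requirements are
necessary, and their satisfiability is decidable.

It remains to turn a term $t$ that meets them into a separating equality. The
zeros of $t$ in the one-sided sets form finitely many classes modulo $W$, all
outside $Z$. Choose a term $t_1$ that vanishes on $Z$ and on none of these
classes. On the one-sided sets, $|t_1|\le C(1+|t|)$ for some constant $C$,
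because $t_1$ is invariant under $W$ and the remaining periods of each set all
move $t$ in the same direction. Let $G$ be the product of the numbers $g$, and
take a large $N\equiv1\pmod G$. Then $Nt+Gt_1$ vanishes on $A$ and has no zero
in a one-sided set. It has no zero in the other linear sets of $B$ either,
since it is congruent to $t$ modulo each $g$. \qed
\end{proof}

\subsection{Undecidability for Two Constraints}

\begin{theorem}\label{thm:two}
For every fixed $k\ge2$, it is undecidable whether an inconsistent pair has
$\mu(A,B)\le k$. It is likewise undecidable whether it has an interpolant that
is a conjunction of at most $k$ inequalities.
\end{theorem}

We begin with $k=2$. Let $D=\delta$. The construction \textsc{Wedge} maps $P$
to the set $A=\Pos\times\Pos$ and to the union $B$ of the following subsets of
$R_D\times R_D$:
\begin{description}
\item[(B1)] $\Neg\times R_D$ and $R_D\times\Neg$;
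\item[(B2)] $\{(m,-fm): m,fm\in R_D\}$ for each $f\in\{1,X_1,\dots,X_n\}$;
\item[(B3)] $\{(\nu P,1):\nu\in\Z\}$;
\item[(B4)] $\{(3m,3-3m):m\in R_D\}$.
\end{description}

\begin{soundness}[of \textsc{Wedge}]
We show that the map is $(2,2)$-sound. If $\xi\in\N^n$ is a zero of $P$, then
$u(\xi)\ge1\wedge v(\xi)\ge1$ holds for all $(u,v)\in A$ and fails on each of
(B1)--(B4). This gives condition 1. For condition 2, let $I$ separate $A$ and
$B$ with at most two constraints. We construct an integer zero of $P$.

We first determine the shape of $I$. Let $V=R_D\otimes\Q$, and let
$O\subset V$ be the open positive orthant. Let $h$ be the linear map on
$V\times V$ whose components are the nonzero linear parts of the comparisons
in $I$. Call $z$ {\em regular} if no component of $h(z)$ is zero. For regular
$z$ and all large, sufficiently divisible $N$, the strides take the same values
at $Nz$ as at $0$. So $I(Nz)$ has a value $I^\infty(z)$ that depends only on
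the signs in $h(z)$. This value is true on $O\times O$, and by (B1) it is false
on $(-O)\times V$ and $V\times(-O)$.

The images of these three cones are open in $W=h(V\times V)$, and the images of
regular points are dense in $W$. Hence the first image is disjoint from the
other two. It follows that $h(V\times0)$ and $h(0\times V)$ are proper
subspaces of $W$. Their sum is $W$, and $\dim W\le2$, so they are two distinct
lines. Thus both constraints are comparisons, and
$h(u,v)=\alpha(u)p+\beta(v)q$ for independent vectors $p,q$ and linear forms
$\alpha,\beta$. Disjointness also gives $\alpha(O)\cap\alpha(-O)=\emptyset$,
and similarly for $\beta$. We may therefore assume
$\alpha(O)=\beta(O)=\Q_{>0}$.

In the coordinates $(\alpha,\beta)$, the value $I^\infty$ is now true in the
open positive quadrant and false in the other three. It changes across both
positive half-axes. So the components of $h$ vanish on the two axes, and both
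constraints are inequalities, since an equality is false on both sides of its
line. Consequently, on integer points, $I$ is equivalent to
$\alpha(u)\ge a\wedge\beta(v)\ge b$ for some $a,b\in\Q$.

From $(1,1)\in A$ and $(0,1),(1,0)\in B$ we get $0<a\le\alpha(1)$ and
$0<b\le\beta(1)$. After rescaling, $\alpha(1)=\beta(1)=1$, and
\begin{equation}\label{eq:miss}
\text{no }(u,v)\in B\text{ satisfies }\alpha(u)\ge1\text{ and }\beta(v)\ge1.
\end{equation}
Take $f$ and $m$ as in (B2), with $\alpha(m)=0$. Applying \eqref{eq:miss} to the
points of (B2) given by $1+\nu m$, for all $\nu\in\Z$, shows $\beta(fm)=0$.
Hence $\beta(fm)=\beta(f)\alpha(m)$ whenever $m,fm\in R_D$. For $f=1$ this says
$\beta=\alpha$. For $f=X_i$ it says $\alpha(X_im)=\xi_i\alpha(m)$, where
$\xi_i=\alpha(X_i)\in\Q$. By induction on the degree, $\alpha(u)=u(\xi)$ on
$R_D$.

Now (B3) forces $P(\xi)=0$. If some $\xi_i$ were not an integer, then some
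$m\in\Z+\Z X_i$ would have $1/3\le m(\xi)\le2/3$, and (B4) would
contradict \eqref{eq:miss}. So $\xi$ is an integer zero of $P$. \qed
\end{soundness}

\begin{example}
To see the role of (B4), take $P=2X-1$ and $D=1$, and write $u=u_0+u_1X$ and
$v=v_0+v_1X$. The formula $2u_0+u_1\ge2\wedge2v_0+v_1\ge2$, which evaluates at
the rational zero $1/2$, holds on $A$ and excludes (B1)--(B3). It fails to
exclude the point $(3X,3-3X)$ of (B4). \qed
\end{example}

\begin{proof}[of theorem~\ref{thm:two}]
Add variables $y_1,\dots,y_{k-2}$, and put
$A'=A\wedge\bigwedge_j y_j\ge1$ and $B'=B\vee\bigvee_j y_j\le0$. For solvable
$P$, a conjunction of $k$ inequalities separates these sets.

Conversely, let $I$ separate them with at most $k$ constraints, and let $L$ be
the product of its periodicities. Fix $j$. Choose an integer point $z$ with
$y_j=0$ and all other coordinates positive, at which every linear part that is
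not a multiple of $y_j$ is nonzero. For large $N$, the point $Nz$ lies in $B'$,
and raising its coordinate $y_j$ to $L$ gives a point of $A'$. The two points
agree on all constraints except comparisons in $y_j$ alone, so $I$ contains
such a comparison. Setting all $y_j$ to $1$ therefore leaves a formula with at
most two constraints that separates $A$ and $B$, and $P$ is solvable. The map
is thus $(k,k)$-sound, and the argument of lemma~\ref{lem:red} gives both
claims. \qed
\end{proof}

\section{Many Constraints}\label{many}

The argument above determines the shape of the interpolant, which is no longer
possible when it has constraints to spare. It might, for example, combine
evaluations at several rational zeros. This section develops a tool that
applies to any bounded set of constraints. We define three moves
(section~\ref{moves}), use them to cross one hyperplane (section~\ref{cross}),
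and assemble the crossings into a walk from $\Pos$ to $\Neg$
(section~\ref{walk}).

\subsection{Sign-Preserving Moves}\label{moves}

Fix $K\ge1$, and put
\[
H=8K^2,\qquad T=2^KH^2,\qquad D=\delta+6H+K+1.
\]
The {\em moves} on $R_D$ are
\[
\begin{array}{l@{\qquad}l@{\qquad}l}
\textsc{Shift}&u\mapsto u+\nu P&\nu\in\Z,\\[2pt]
\textsc{Mult}&u\mapsto(X_i+r)u&1\le i\le n,\ 1\le r\le K+1,\ u\in R_{D-1},\\[2pt]
\textsc{Zoom}&u\mapsto2^j(u-\theta)+\theta&0\le j\le K,\ \theta\in\{0,1\}.
\end{array}
\]
We write $u\sim v$ if one of $u,v$ is obtained from the other by a single move.
This relation is reflexive, symmetric and Presburger definable. If
$\xi\in\N^n$ is a zero of $P$, then
\begin{equation}\label{eq:sign}
u\sim v\quad\text{implies}\quad u(\xi)\ge1\Leftrightarrow v(\xi)\ge1,
\end{equation}
since $u(\xi)$ and $v(\xi)$ are integers and the factors $\xi_i+r$ and $2^j$
are positive.

Let $\Phi$ be a set of constraints on $R_D$. We write $u\equiv_\Phi v$ if each
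constraint of $\Phi$ has the same truth value at $u$ and $v$.

\begin{definition}
Two points $w,w'$ are {\em bridged} if $w\sim a\equiv_\Phi a'\sim w'$ for some
$a,a'\in R_D$. The set $\Phi$ is {\em sparse} if each of its strides has, on
each $R_e$ with $e\le D$, order $1$ or order greater than $T$.
\end{definition}

\begin{example}
Let $P=2X-1$, and let $\Phi$ consist of the inequality $u(1/2)\ge1$, with
denominators cleared. The points $1$ and $X^2+X$ have values $1$ and $3/4$, so
$\Phi$ distinguishes them. Doubling gives the values $2$ and $3/2$, so they are
bridged. By \eqref{eq:sign}, this cannot happen for the inequality
$u(\xi)\ge1$ of a zero $\xi\in\N^n$. \qed
\end{example}

The rest of this section proves the following lemma.

\begin{lemma}\label{lem:walk}
Let $P$ be unsolvable, and let $\Phi$ be sparse with $|\Phi|\le K$. There is a
sequence $w_0,\dots,w_M$ in $R_D$, with $w_0\in\Pos$ and $w_M\in\Neg$, such
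that:
\begin{description}
\item[\textit{(1)}] each constraint of $\Phi$ changes its truth value at most
twice along the sequence;
\item[\textit{(2)}] $w_s$ and $w_{s+1}$ are bridged for every $s<M$.
\end{description}
\end{lemma}

\subsection{Crossing One Hyperplane}\label{cross}

Fix $P$ and $\Phi$ as in lemma~\ref{lem:walk}, and let $L$ be the product of the
periodicities in $\Phi$.

\subsubsection*{Choice of a degree}
For $e\le D$, restrict the linear parts of the comparisons to $R_e$, take the
dimension of their rational span, and add the number of strides of order
greater than $1$ on $R_e$. Both summands are nondecreasing in $e$, and their
sum lies between $0$ and $K$. So there is an $e$ with $\delta+6H\le e<D$ for
which neither summand changes from $e$ to $e+1$. We fix this $e$. Then
\begin{equation}\label{eq:flat}
\parbox{.82\textwidth}{every linear relation among the linear parts of the
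comparisons that holds on $R_e$ also holds on $R_{e+1}$.}
\end{equation}
Call a comparison {\em live} if its linear part is nonzero on $R_e$, and a
stride {\em live} if its order on $R_e$ exceeds $1$, and hence $T$. All other
constraints are constant on $R_{e+1}$. Since we work inside $R_{e+1}$, we can
ignore them. A point is {\em clear} if it falsifies all live strides. This
depends only on the point modulo $L$. As $K/T<1$, the group $R_e$ contains
clear points.

\subsubsection*{Generic points}
A {\em live form} is the linear part of a live comparison. Let $\mathcal F$ be
the finite set of all nonzero linear forms on $R_e$ of the shape
$u\mapsto\ell(u)$ or $u\mapsto\ell((X_i+r)u)$, where $\ell$ is a live form and
$i,r$ are as in \textsc{Mult}. Let $\lambda$ be a nonzero rational multiple of a
live form. A point $y\in R_e$ is {\em generic on $\lambda$} if $\lambda(y)=0$
and every form in $\mathcal F$ that vanishes at $y$ is a multiple of $\lambda$
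on $R_e$. The {\em thresholds} of $\lambda$ are the rationals $\tau$ such that
the term of some live comparison is a nonzero multiple of $\lambda-\tau$ on
$R_e$. There are at most $K$ of them.

\begin{lemma}\label{lem:cross}
Let $y$ be generic on $\lambda$. There are clear points
$m_1,\dots,m_q\in R_e$ such that $\lambda(m_1)>\dots>\lambda(m_q)$, all
thresholds of $\lambda$ lie strictly between $\lambda(m_q)$ and $\lambda(m_1)$,
and $Ny+m_s$ and $Ny+m_{s+1}$ are bridged for all $s<q$ and all large multiples
$N$ of~$L$.
\end{lemma}

\begin{proof}
Let $f=X_i+r$ be one of the factors in \textsc{Mult}. A live comparison with
linear part $\ell$ {\em spoils} $f$ if $u\mapsto\ell(fu)$ is a multiple of
$\lambda$ on $R_e$, possibly zero. A live stride with character $\chi$
{\em spoils} $f$ if $u\mapsto\chi(fu)$ has order at most $H$ on $R_e$. There
are three cases, one for each move.

\medskip\noindent{\em Case 1: $\lambda(P)\ne0$.}
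Take a clear $w\in R_e$, and let $m_1=w+\nu P$ and $m_2=w-\nu P$, where $\nu$ is
a multiple of $L$ with $\nu\lambda(P)$ large. Then $Ny+m_1\sim Ny+m_2$ by
\textsc{Shift}.

\medskip\noindent{\em Case 2: some $f$ is not spoiled.}
Since $K/T+K/H<1$, there is a $w\in R_e$ such that both $w$ and $fw$ are clear.
Take $g\in R_e$ with $\lambda(g)$ large, and let $m_1=w+Lg$ and $m_2=w-Lg$. The
move \textsc{Mult} takes $Ny+m_s$ to $Nfy+fm_s$. Both images are clear. For
every live form $\ell$ we have $\ell(fy)\ne0$, because $f$ is not spoiled and
$y$ is generic. So for large $N$ the two images also agree on all comparisons.

\medskip\noindent{\em Case 3: $\lambda(P)=0$ and every $f$ is spoiled.}
We first show that $\lambda$ evaluates at a rational point. Fix $i$. There are
$K+1$ values of $r$, so one constraint spoils two different factors $X_i+r$ and
$X_i+r'$. If it were a stride, then $(r-r')\chi$ would have order at most $H^2$
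on $R_e$. Then $\chi$ would have order at most $KH^2\le T$, which is impossible
for a live stride. So it is a comparison, with linear part $\ell$, say. By
subtraction, $\ell$ is a multiple of $\lambda$ on $R_e$. The factor is nonzero
as the comparison is live, and by \eqref{eq:flat} the same relation holds on
$R_{e+1}$. Hence $u\mapsto\lambda((X_i+r)u)$ is a multiple of $\lambda$ on
$R_e$. That is,
\[
\lambda(X_iu)=\xi_i\lambda(u)\qquad(u\in R_e)
\]
for some $\xi_i\in\Q$. By induction on the degree,
$\lambda(u)=\lambda(1)u(\xi)$ on $R_e$.

Being bridged is symmetric, so rescaling $\lambda$ at worst reverses the
required sequence. We may thus assume $\lambda(1)=1$. Then $P(\xi)=0$, and since
$P$ is unsolvable, some $\xi_i$ is not an integer. The finitely generated group
$\lambda(R_e)$ contains $1$ and $\xi_i^e$. It therefore equals $\frac1Q\Z$ for
an integer $Q\ge2^e\ge6H$. Choose $g\in R_e$ with $\lambda(g)=1/Q$, and let $Z$
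be the kernel of $\lambda$ in $R_e$, so that $R_e=\Z g\oplus Z$.

We claim that for each $s\in\Z$ there is an $m\in R_e$ with
$\lambda(m)\in[\frac s6,\frac{s+1}6)$, all of whose images under \textsc{Zoom}
are clear. These images include $m$ itself. The interval contains $H$
consecutive fractions $\nu/Q$. Let $m=\nu g+z$, where $\nu$ is uniform among
their numerators and $z$ is independently uniform in $Z/LZ$. There are at most
$2(K+1)K\le H/2$ events to avoid. Each prescribes the value $\psi(m)$, where
$\psi=2^j\chi$ has order $o>T/2^K\ge H$ on $R_e$. Let $o_0=|\psi(Z)|$. The group
$\psi(R_e)/\psi(Z)$ has order $o/o_0$ and is generated by $\psi(g)$. So the
event requires $\nu$ to lie in a single residue class modulo $o/o_0$, and given
$\nu$ it has probability at most $1/o_0$. Its probability is therefore at most
\[
\Bigl(\frac{o_0}{o}+\frac1H\Bigr)\frac1{o_0}\le\frac1o+\frac1H<\frac2H .
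\]
The union bound proves the claim.

Take one such point for each $s$ in a range of integers long enough to pass all
thresholds, and list them by decreasing value of $\lambda$. Let $m,m'$ be
neighbors in this list, and let $J$ be the closed interval between
$\lambda(m')$ and $\lambda(m)$. Its length is less than $1/3$, so its distance
from some $\theta\in\{0,1\}$ exceeds $1/3$. For this $\theta$, the $K+1$
intervals $2^j(J-\theta)+\theta$ with $0\le j\le K$ are pairwise disjoint. One
of them contains no threshold. The corresponding \textsc{Zoom} move $\varphi$
takes $Ny+m$ and $Ny+m'$ to
\[
2^jNy+\varphi(m)\qquad\text{and}\qquad2^jNy+\varphi(m').
\]
Both points are clear. Their $\lambda$-values are the ends of that interval, so
they agree on the comparisons whose linear part is a multiple of $\lambda$. All
other live forms are nonzero at $y$, so for large $N$ they agree on the
remaining comparisons too. \qed
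\end{proof}

\subsection{Walking from Positive to Negative}\label{walk}

\begin{proof}[of lemma~\ref{lem:walk}]
Choose $z^+,z^-\in R_e$ whose coefficients in degrees at most $e$ are all
positive and all negative, respectively. We require that no form of
$\mathcal F$ vanishes at $z^+$ or $z^-$, and that
$\kappa(z^+)\kappa'(z^-)\ne\kappa'(z^+)\kappa(z^-)$ whenever
$\kappa,\kappa'\in\mathcal F$ are not proportional. This is possible, as it
excludes only the zeros of finitely many nonzero polynomials. Then no two
non-proportional forms of $\mathcal F$ vanish at the same point of the segment
from $z^+$ to $z^-$.

Let $y_1,\dots,y_b$ be the points of this segment at which a live form vanishes,
in order. After multiplying $z^+$ and $z^-$ by a common positive integer, these
points lie in $R_e$. Each $y_p$ is generic on some $\lambda_p$, whose sign we
choose so that $\lambda_p(z^+)>0$. Take a clear $w\in R_e$ and a large multiple
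$N$ of $L$. The sequence starts at $Nz^++w\in\Pos$. For $p=1,\dots,b$ it runs
through the {\em $p$-th group} $Ny_p+m_1,\dots,Ny_p+m_q$ provided by
lemma~\ref{lem:cross} for $y_p$. It ends at $Nz^-+w\in\Neg$.

All these points are clear, so no stride changes its value. Neither does a
comparison whose linear part has no zero on the segment. The linear part of any
other live comparison is a multiple of exactly one $\lambda_p$. This form lies
above all its thresholds up to the first point of the $p$-th group, decreases
strictly within the group, and lies below all its thresholds from the last
point of the group on. So the comparison changes its value at most twice, and
only within that group. This shows condition 1.

Neighbors within a group are bridged by lemma~\ref{lem:cross}. All other
neighbors agree on $\Phi$, and are bridged because $\sim$ is reflexive. This
shows condition 2. \qed
\end{proof}

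\section{Assembling the Gap Theorems}\label{together}

\subsection{Sequence Interpolants}

We first apply lemma~\ref{lem:walk} to abstraction refinement. A {\em path} over
a vector $x$ of variables consists of QFP formulas $A(x)$,
$E_1(x,x'),\dots,E_h(x,x')$ and $B(x)$. It is {\em infeasible} if
\[
A(x_0)\wedge E_1(x_0,x_1)\wedge\dots\wedge E_h(x_{h-1},x_h)\wedge B(x_h)
\]
is unsatisfiable. A {\em sequence interpolant} consists of QFP formulas
$I_0(x),\dots,I_h(x)$ such that $A\models I_0$,
$I_{j-1}(x)\wedge E_j(x,x')\models I_j(x')$ for all $j$, and
$I_h\wedge B\models\bot$. Its {\em predicates} are the distinct constraints
over $x$ that occur in at least one $I_j$. Every infeasible path has a sequence
interpolant, by quantifier elimination.

\begin{theorem}\label{thm:seq}
Let $K\ge1$. No algorithm accepts all infeasible paths that have a sequence
interpolant with a single predicate, and rejects all those whose sequence
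interpolants need more than $K$ predicates.
\end{theorem}

\begin{proof}
Let $S=\{(T!)^j:0\le j\le K(D+1)\}$. Consider the path over $R_D$ with
$A=\Pos$, $B=\Neg$, $h=4K$, and all $E_j$ equal to
$\{(\sigma u,\sigma v):\sigma\in S,\ u\sim v\}$. If $P$ has a zero
$\xi\in\N^n$, then by \eqref{eq:sign} every $I_j$ can be taken to be
$u(\xi)\ge1$.

Let $P$ be unsolvable, and suppose that a sequence interpolant has at most $K$
predicates. By lemma~\ref{lem:scale}, there is a $\sigma\in S$ for which the
constraints of the formulas $I'_j(u)=I_j(\sigma u)$ form a sparse set $\Phi$.
Follow the sequence of lemma~\ref{lem:walk}, starting from the true statement
$I'_0(w_0)$. A step on which no constraint changes preserves each $I'_j$. There
are at most $2K$ other steps. For each of them, a bridge
$w_s\sim a\equiv_\Phi a'\sim w_{s+1}$ gives
\[
I'_j(w_s)\Rightarrow I'_{j+1}(a)\Rightarrow I'_{j+1}(a')
\Rightarrow I'_{j+2}(w_{s+1}).
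\]
So $I'_j(w_M)$ holds for some $j\le4K$, and then for $j=4K$ as $\sim$ is
reflexive. This contradicts $\sigma w_M\in\Neg$. Since feasibility is decidable,
we conclude as in lemma~\ref{lem:red}. \qed
\end{proof}

\subsection{Interpolants for Two Formulas}

We come to the main result. The preceding proof applies the same predicates many
times in succession, whereas an ordinary interpolant is tested only once against
$A$ and once against $B$. We recover the repetition by laying the steps side by
side. Every second move is checked by $A$, and the others by $B$.

\begin{theorem}\label{thm:gap}
Let $c\ge1$ and $k\ge90c^2$ be integers. No algorithm accepts all inconsistent
pairs of QFP formulas with $\mu(A,B)\le k$ and rejects all those with
$\mu(A,B)>ck$. This holds for a fixed number of variables, depending only on $c$
and $k$.
\end{theorem}

Put $K=ck$, and use the moves of section~\ref{moves} for this $K$. We consider
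tuples $x=(x_1,\dots,x_k)\in R_D^k$, and call the indices $1,\dots,k$
{\em blocks}. A tuple is {\em even} if its blocks can be partitioned into pairs
$\{i,j\}$ with $x_i\sim x_j$ and singletons $\{i\}$ with $x_i\in\Pos$. It is
{\em odd} if such a partition exists after removing one block $i$ with
$x_i\in\Neg$. With $S=\{(T!)^j:0\le j\le Kk(D+1)\}$, the construction
\textsc{Parity} maps $P$ to
\[
A=\{\sigma x:\sigma\in S,\ x\text{ even}\},\qquad
B=\{\sigma x:\sigma\in S,\ x\text{ odd}\}.
\]
Both sets are effectively Presburger definable, and their dimension does not
depend on $P$. By lemma~\ref{lem:red}, theorem~\ref{thm:gap} follows once we
show that this map is $(k,K)$-sound.

\begin{soundness}[of \textsc{Parity}]
Let $\xi\in\N^n$ be a zero of $P$. By \eqref{eq:sign}, the number of blocks with
$x_i(\xi)\le0$ is even for even tuples and odd for odd tuples. Scaling does not
change this number. So the parity of the $k$ inequalities $x_i(\xi)\le0$
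separates $A$ and $B$, which gives condition 1 of definition~\ref{def:sound}.

For condition 2, let $P$ be unsolvable, and suppose that $I$ separates $A$ and
$B$ with at most $K$ constraints. By lemma~\ref{lem:scale}, there is a
$\sigma\in S$ such that every stride of $I'(x)=I(\sigma x)$ has order $1$ or
order greater than $T$ on the copy of $R_e$ in block $i$, for all $e\le D$ and
all $i$. The formula $I'$ is true on even tuples and false on odd ones. In four
steps, we construct an even and an odd tuple that agree on all its constraints.

\medskip\noindent{\em Step 1: selecting blocks.}
A constraint of $I'$ {\em involves} block $i$ if its linear part, or in the case
of a stride its character, is nonzero on that block. It is {\em private} if it
involves exactly one block, and {\em mixed} if it involves several. The
remaining constraints are constant. Let $\Phi_i$ be the set of private
constraints of block $i$, read as constraints on $R_D$.

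Call block $i$ {\em light} if $|\Phi_i|\le2c$. Since $K=ck$, the number $k'$ of
light blocks is at least $k/2$. For each mixed constraint, join two of the blocks
it involves by an edge. By Tur\'an's theorem, a graph with $k'$ vertices and at
most $K$ edges has an independent set of size at least $k'^2/(2K+k')$. Hence
there is an independent set $U$ of light blocks with
\[
|U|\ge\frac{(k/2)^2}{2ck+k/2}=\frac{k}{8c+2}\ge8c+1 .
\]
Every mixed constraint involves a block outside $U$.

\medskip\noindent{\em Step 2: building a chain.}
The set $\Phi=\bigcup_{i\in U}\Phi_i$ is sparse and has at most $K$ elements. Let
$w_0,\dots,w_M$ be given by lemma~\ref{lem:walk}. Call $s<M$ {\em critical} for
block $i$ if $w_s\not\equiv_{\Phi_i}w_{s+1}$. Each block in $U$ has at most $4c$
critical indices. Starting at $s=0$, we assign pairs of points to distinct blocks
of $U$ by repeating the following:
\begin{enumerate}
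\item[(i)] If some unused block has no critical index $\ge s$, assign
$(w_s,w_M)$ to it and stop.
\item[(ii)] Otherwise, take an unused block whose first critical index $s'\ge s$
is largest, and assign $(w_s,w_{s'})$ to it. Next, take a bridge
$w_{s'}\sim a\equiv_\Phi a'\sim w_{s'+1}$ and assign $(a,a')$ to any other unused
block. Continue with $s=s'+1$.
\end{enumerate}
Each execution of (ii) uses two blocks and passes at least one critical index of
every block that remains unused. So (ii) is executed at most $4c$ times, and
$8c+1$ blocks suffice.

Renumber the blocks so that those used are $1,\dots,h$, in the order of
assignment. Then $h$ is odd, and the assigned pairs $(u_j,v_j)$ satisfy
\begin{equation}\label{eq:chain}
\Pos\ni u_1\equiv_{\Phi_1}v_1\sim u_2\equiv_{\Phi_2}v_2\sim\cdots
\sim u_h\equiv_{\Phi_h}v_h\in\Neg .
\end{equation}

\medskip\noindent{\em Step 3: splitting the chain.}
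For $z\in\Pos^{k-h}$, put
\[
x=(u_1,v_2,u_3,v_4,\dots,u_h,z),\qquad
x'=(v_1,u_2,v_3,u_4,\dots,v_h,z).
\]
By \eqref{eq:chain}, the tuple $x$ is even: use the pairs
$\{2,3\},\dots,\{h-1,h\}$, and singletons elsewhere. The tuple $x'$ is odd: remove
block $h$, and use the pairs $\{1,2\},\dots,\{h-2,h-1\}$. The two tuples agree on
all private constraints, by \eqref{eq:chain} for the first $h$ blocks and
trivially for the others.

\medskip\noindent{\em Step 4: fixing the mixed constraints.}
Every mixed constraint involves a block of $z$. In particular, every mixed stride
has order greater than $T\ge2K$ on the coordinates of $z$. Let $L$ be the product
of the periodicities in $I'$. For $z$ uniform modulo $L$, the probability that
some mixed stride holds at $x$ or at $x'$ is less than $2K/T\le1$. Fix a vector
$z_0$ for which none does.

Next, choose an integer vector $z_1$ with positive entries such that the linear
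part of every mixed comparison, restricted to the coordinates of $z$, is nonzero
at $z_1$. Let $z=z_0+NLz_1$ with $N$ large. Then $z\in\Pos^{k-h}$, all mixed
strides are false at both $x$ and $x'$, and the term of each mixed comparison has
the same nonzero sign at both. Thus $I'(x)=I'(x')$, a contradiction. \qed
\end{soundness}

\subsection{Consequences for Interpolation Procedures}

\begin{corollary}\label{cor:proc}
For every interpolation procedure and every $k\ge90$, there is an inconsistent
pair with $\mu(A,B)\le k$ on which the procedure returns an interpolant with more
than $k^{3/2}/19$ distinct constraints.
\end{corollary}

\begin{proof}
Let $c=\lfloor\sqrt{k/90}\rfloor\ge\frac12\sqrt{k/90}\ge\sqrt k/19$. Suppose that
the procedure used at most $ck$ constraints on all pairs with $\mu\le k$. Counting
the constraints in its output would then distinguish these pairs from those with
$\mu>ck$, contrary to theorem~\ref{thm:gap}. \qed
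\end{proof}

In the same way, theorem~\ref{thm:seq} shows that every algorithm that computes
sequence interpolants for all infeasible paths returns unboundedly many predicates
on paths for which one suffices.

The interpolants that a procedure misses can have very large coefficients. Since
candidates can be checked, enumeration finds an interpolant with at most $k$
constraints whenever there is one. Theorem~\ref{thm:two} therefore implies that,
already for $k=2$, no computable function of the input length bounds the constants
needed in such an interpolant. An interpolant of least {\em bit length}, in
contrast, can be found by enumeration.

\section{Conclusion}

Although QFP has effective interpolation, the least number of constraints in an
interpolant cannot be computed, nor approximated within any constant factor. The
exact problem becomes undecidable at two constraints. For the total number of
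predicates along a path, no bound in terms of the optimum is achievable at all.
A method that keeps these numbers small must therefore restrict its inputs, charge
for the size of coefficients, or do without a constant-factor guarantee.

We leave two questions open. The first is whether some interpolation procedure for
pairs of formulas is bounded by {\em any} function of $\mu(A,B)$; by
corollary~\ref{cor:proc}, a nondecreasing such function must grow at least like
$\mu^{3/2}$. The second is whether a gap persists when both $A$ and $B$ are
conjunctions of constraints.

\end{document}
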